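\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\tw}{\tilde{\bm{w}}}
\newcommand{\eps}{\epsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\CSBM}{\mathsf{CSBM}}
\newcommand{\LR}{\operatorname{LeakyRelu}}
\newcommand{\rnd}{\operatorname{round}}

\title{Two-Unit Graph Attention:\\ A Short Proof of Perfect Node Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One graph attention (GAT) layer can separate the middle class of a three-class contextual stochastic block model from the two outer classes. \citet{javaloy} obtained this theorem by estimating all the attention coefficients of a score with eight hidden units, and then showing that the output concentrates. In this work, we give a proof that needs neither step. We use a score with two hidden units that is exactly affine in the sender's feature, with a slope whose sign is set by the receiver's class. Each node then computes a soft maximum or a soft minimum over its neighborhood, and a single suitable neighbor certifies its label. The only probabilistic input is a pair of union bounds. The proof keeps the original estimator and family of scores, and works under weaker hypotheses. We also show that one hidden unit is not enough.
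\end{abstract}

\section{Introduction}

Graph neural networks update each node from an average over its neighbors. The average is uniform in a graph convolution~\citep{kipf}, and is weighted by a score of the two endpoints in a graph attention network~(GAT)~\citep{velickovic}. A basic question is what these weights make possible.

\citet{javaloy} answer it with a random graph whose node features cluster around three points, $-\bmu$, $\bm 0$ and $\bmu$. The task is to tell the middle cluster from the other two. A convolution leaves the middle cluster in the middle, so a threshold applied after it fails. Their main theorem states that one attention layer labels every node correctly with high probability. Its proof takes several pages, much of it spent on the fact that the attention coefficients depend on the same noise that they average.

We observe that this dependence can be ignored. Project the features so that the clusters lie near $-1$, $0$ and $1$. Let the outer nodes return the \emph{maximum} over their neighborhood, and let the middle nodes return the \emph{minimum}. An outer node with one neighbor near $1$ returns more than $1/2$. A middle node with one neighbor near $0$ returns less than $1/2$. The other neighbors play no role. Two hidden units implement a soft version of this rule, and this yields a complete proof in under a page (Appendix~\ref{app:main}).

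\section{Preliminaries}

Consider an undirected graph on $[n]$, $n\ge2$, with features $\bX_i\in\R^d$. We write $N_i$ for the set of neighbors of $i$, and $N_i^*=N_i\cup\{i\}$. Logarithms are natural.

\paragraph{Graph attention networks.} Given a \emph{score} (or \emph{attention architecture}) $\Psi$, a vector $\tw\in\R^d$ and a bias $b$, a GAT layer with scalar output computes\footnote{The appendix of \citet{javaloy} writes $N_i$ in the first sum, following \citet{fountoulakis}, for whom that set contains $i$. Our proof of Theorem~\ref{thm:main} is unchanged if $i$ is left out of both sums.}
\begin{equation}\label{eq:gat}
\hat x_i=\sum_{j\in N_i^*}\gamma_{ij}\,\tw^\top\bX_j+b
\quad\text{where}\quad
\gamma_{ij}=\frac{\exp\Psi(\bX_i,\bX_j)}{\sum_{\ell\in N_i^*}\exp\Psi(\bX_i,\bX_\ell)}\;.
\end{equation}
We call $i$ the receiver and $j$ the sender.

\paragraph{Two-layer scores.} Fix any $\beta\in(0,1)$ and let $\LR(u)=\max\{u,\beta u\}$. The score of \citet{javaloy} has the form
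\begin{equation}\label{eq:family}
\Psi(\bX_i,\bX_j)=\bm r^\top\LR\left(\mathbf S\begin{bmatrix}\tw^\top\bX_i\\ \tw^\top\bX_j\end{bmatrix}+\bm b\right),
\qquad \mathbf S\in\R^{h\times2},\quad \bm r,\bm b\in\R^h,
\end{equation}
which is a GATv2 score~\citep{brody} with $h$ hidden units and a bias. We stay within this family.

\section{Previous work}

Graph convolutions were analyzed on the contextual stochastic block model~\citep{deshpande} by \citet{baranwal}, and graph attention by \citet{fountoulakis}. Both papers consider two classes.

Soft maxima and minima are established aggregators for graph networks~\citep{li,corso}, and \citet{ma2026} study attention with a learned positive temperature per layer. The entropy bound that compares a soft maximum with the maximum (Lemma~\ref{lem:soft}) is folklore; see, for example, the proof of Lemma~3 in \citet{hogsgaard}. We include its two-line proof.

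\subsection{On the existing proofs of perfect separation}

The only proof of the three-class theorem that we know is the original one. \citet[Appendix~A]{javaloy} evaluate eight hidden units on nine ordered pairs of classes. They combine these values with concentration of the class sizes, the degrees and the class-wise degrees to estimate every $\gamma_{ij}$. They then compute the conditional mean of $\hat x_i$, derive sub-Gaussian tails from a Lipschitz bound on truncated Gaussians, and apply a maximal inequality.

For two classes, \citet{fountoulakis} pass from the coefficients to the labels by a direct calculation, but still rely on degree concentration and on estimates of all the coefficients. On part of the plane, their four-unit score is linear in the sender's feature with a sign set by the receiver, which anticipates our choice. \citet{ma2025} simplify the score to a step function, again for two classes, and assume that edges are likelier within a class.

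We keep three ideas from \citet{javaloy}: projecting on $\bmu$, bounding all the projected noise at once, and letting both outer classes attend to the class at $\bmu$. What we add is a score that is affine in the sender's feature over the \emph{whole} neighborhood, which reduces the theorem to finding one neighbor per node. None of the estimates in the first paragraph of this subsection is then needed.

\section{Two-unit attention: guarantees and limits}\label{sec:main}

We first describe the data. Labels $\eps_1,\dots,\eps_n$ are independent and uniform on $\{-1,0,1\}$, and $C_k=\{i:\eps_i=k\}$. Given the labels, all features and edges are independent. Node $i$ has feature $\bX_i\sim\mathcal N(\eps_i\bmu,\sigma^2\mathbf I)$, with $\bmu\ne\bm0$ and $\sigma>0$. Two nodes are adjacent with probability $p$ if their labels agree, and $q$ otherwise. We write $(\bX,\bA)\sim\CSBM(n,p,q,\bmu,\sigma^2)$ for the features and the adjacency matrix.

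As in the original theorem, we fix $\tw=\bmu/\|\bmu\|$ and $b=-\|\bmu\|/2$. The layer \emph{separates} $C_0$ from $C_1\cup C_{-1}$ if the nodes with $\hat x_i<0$ are exactly those of $C_0$.

\begin{theorem}[{\citealp[Theorem~1]{javaloy}}]\label{thm:main}
Let $p,q=\Omega(\log^2n/n)$ and $\|\bmu\|=\omega(\sigma\sqrt{\log n})$. For a suitable score $\Psi$ of the form~\eqref{eq:family}, the layer~\eqref{eq:gat} separates $C_0$ from $C_1\cup C_{-1}$ with probability $1-o(1)$ over $(\bX,\bA)\sim\CSBM(n,p,q,\bmu,\sigma^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Writing $z_i=\tw^\top\bX_i/\|\bmu\|$, the score we use is
\begin{equation}\label{eq:score}
\Psi(\bX_i,\bX_j)=R\,\zeta(8z_i+z_j)
\quad\text{where}\quad
\zeta(u)=2\LR(u-4)-(1+\beta)\LR(u+4)\;.
\end{equation}
This is~\eqref{eq:family} with
\[
\mathbf S=\begin{bmatrix}8&1\\8&1\end{bmatrix},\qquad
\bm b=\|\bmu\|\begin{bmatrix}-4\\4\end{bmatrix},\qquad
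\bm r=\frac{R}{\|\bmu\|}\begin{bmatrix}2\\-1-\beta\end{bmatrix}.
\]
The function $\zeta$ is a zigzag: it rises, falls, and rises again. The term $8z_i$ selects one of its three linear pieces according to the class of $i$, and $z_j$ is too small to leave that piece. For $R$ of order $\log n$, the rising pieces give soft maxima and the falling piece gives a soft minimum.

The score does not depend on $p$ or $q$, and their ratio is unrestricted. The formal version (Theorem~\ref{thm:formal}) shows that $p,q\ge4\log n/n$ and $\|\bmu\|\ge6\sigma\sqrt{\log n}$ already suffice.

The number of units cannot be reduced further, as we show in Appendix~\ref{app:one}. This is in the spirit of the limitation of static attention found by \citet{brody}.

\begin{proposition}\label{prop:one}
Let $p=q=1$ and $\|\bmu\|=\omega(\sigma\sqrt{\log n})$. With probability $1-o(1)$, no score of the form~\eqref{eq:family} with $h=1$ separates $C_0$ from $C_1\cup C_{-1}$.
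\end{proposition}

\section{CAT: Convolving before scoring}\label{sec:cat}

This section is not needed for Theorem~\ref{thm:main}. It concerns the corollary that \citet{javaloy} draw from it for their convolutional attention layer (CAT). That layer is~\eqref{eq:gat} with the score evaluated at the convolved features $\bar\bX_i=|N_i^*|^{-1}\sum_{\ell\in N_i^*}\bX_\ell$. Put
\[
\Lambda=\frac{n(p-q)^2}{p+2q}\;.
\]
The corollary asserts separation when $p,q=\Omega(\log^2n/n)$ and $\|\bmu\|=\omega(\sigma\sqrt{\log n/\Lambda})$.

As stated, it needs a further hypothesis. The values $p=1$, $q=1-n^{-3}$ and $\|\bmu\|=n^3\sigma$ satisfy both conditions, yet the graph is complete with probability at least $1-1/n$. On a complete graph all the $\bar\bX_i$ coincide, so all the outputs coincide, whatever the score. In Appendix~\ref{app:cat} we prove the following version, using a step-function score.

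\begin{proposition}\label{prop:cat}
Let $p,q=\Omega(\log^2n/n)$, $\Lambda=\omega(\log n)$, and
$\|\bmu\|=\omega\big(\sigma\sqrt{\log n/\min\{\Lambda,np,nq\}}\big)$.
For a suitable score, CAT separates $C_0$ from $C_1\cup C_{-1}$ with probability $1-o(1)$.
\end{proposition}

Since $\Lambda\le n\max\{p,q\}$, the condition on $\|\bmu\|$ is the original one whenever $p=\Theta(q)$.

\section{Conclusions and future work}

We proved the separation theorem of \citet{javaloy} from a zigzag score, an entropy bound and two union bounds. The proof is short because, at this noise level, each feature already reveals its class, so attention only has to select a neighbor and need not average out noise. It gives no asymptotics for the individual coefficients, which the theorem does not require. Averaging does matter in Proposition~\ref{prop:cat}, and we leave open whether its terms $np$ and $nq$ are necessary when $p$ and $q$ have different orders.

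\section*{Reproducibility statement}

This work has no experiments. The model is specified in Section~\ref{sec:main}, and the proofs in Appendix~\ref{app:theory} use no result from the papers cited.

\newpage
\appendix
\section{Theoretical results}\label{app:theory}

Recall that $z_i=\tw^\top\bX_i/\|\bmu\|$, and put $\tau=\sigma/\|\bmu\|$. The variables $z_i-\eps_i$ are i.i.d.\ $\mathcal N(0,\tau^2)$, independent of the labels and the graph. The output of the layer is
\[
\hat x_i=\|\bmu\|\left(y_i-\tfrac12\right)\quad\text{where}\quad y_i=\sum_{j\in N_i^*}\gamma_{ij}z_j\;.
\]

\subsection{A two-unit solution for GAT}\label{app:main}

We begin with the bound on soft maxima ($\theta>0$) and soft minima ($\theta<0$).

\begin{lemma}\label{lem:soft}
Let $\theta$ and $(z_j)_{j\in J}$ be real numbers, with $1\le|J|\le n$, and let $\gamma_j=e^{\theta z_j}/\sum_{\ell\in J}e^{\theta z_\ell}$. Then $\theta\big(\sum_{j\in J}\gamma_jz_j-z_k\big)\ge-\log n$ for every $k\in J$.
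\end{lemma}

\begin{proof}
We have $\theta(z_j-z_k)=\log\gamma_j-\log\gamma_k\ge\log\gamma_j$. Multiply by $\gamma_j$, sum over $j$, and use $\sum_j\gamma_j\log(1/\gamma_j)\le\log|J|$, which holds by concavity of the logarithm.
\end{proof}

The next event is all that we need from the data.

\begin{definition}
Let $\calE=\calE_1\cap\calE_2$, where
\begin{enumerate}
\item $\calE_1$ is the event that $|z_i-\eps_i|\le1/4$ for every $i\in[n]$;
\item $\calE_2$ is the event that every $i\in[n]$ has a \emph{witness}, that is, a neighbor $k\in N_i$ with $\eps_k=|\eps_i|$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:event}
The event $\calE$ fails with probability at most
\[
\delta=2n\exp\left(-\frac{\|\bmu\|^2}{32\sigma^2}\right)+n\exp\left(-\frac{(n-1)\min\{p,q\}}{3}\right).
\]
\end{lemma}

\begin{proof}
Fix $i$. The Gaussian tail bound gives $\Pr[|z_i-\eps_i|>1/4]\le2e^{-1/(32\tau^2)}$. Given $\eps_i$, the other $n-1$ nodes are witnesses for $i$ independently, each with probability at least $\min\{p,q\}/3$. So $i$ has none with probability at most $e^{-(n-1)\min\{p,q\}/3}$. Sum both bounds over $i$.
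\end{proof}

Under the hypotheses of Theorem~\ref{thm:main} we have $\delta=o(1)$, so it remains to prove the following.

\begin{theorem}[Quantitative restatement of Theorem~\ref{thm:main}]\label{thm:formal}
Let $\Psi$ be the score~\eqref{eq:score} with $R\ge\frac{8\log n}{\beta(1-\beta)}$. On the event $\calE$, and hence with probability at least $1-\delta$, we have $\hat x_i\le-\|\bmu\|/8$ for all $i\in C_0$ and $\hat x_i\ge\|\bmu\|/8$ for all $i\in C_1\cup C_{-1}$.
\end{theorem}

\begin{proof}
On the intervals $(-12,-4)$, $(-4,4)$ and $(4,12)$, the function $\zeta$ is affine with respective slopes
\[
\beta(1-\beta),\qquad-(1-\beta),\qquad1-\beta\;.
\]
Fix $i$. By $\calE_1$, every $j$ satisfies $|8z_i+z_j-8\eps_i|\le2+\frac54<4$, so $8z_i+z_j$ lies in the interval centered at $8\eps_i$. Hence $\Psi(\bX_i,\bX_j)=\theta_iz_j+c_i$ with $\theta_i$ and $c_i$ independent of $j$, where $\theta_i\le-8\log n$ if $i\in C_0$ and $\theta_i\ge8\log n$ otherwise.

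The constant $c_i$ cancels in $\gamma_{ij}$. Lemma~\ref{lem:soft}, with $J=N_i^*$ and $k$ a witness for $i$, therefore gives $\theta_i(y_i-z_k)\ge-\log n$. Dividing by $\theta_i$, we get
\begin{align*}
y_i&\le z_k+\tfrac18\le\tfrac38&&\text{if $i\in C_0$, since then $\eps_k=0$,}\\
y_i&\ge z_k-\tfrac18\ge\tfrac58&&\text{if $i\in C_1\cup C_{-1}$, since then $\eps_k=1$.}
\end{align*}
The claim follows from $\hat x_i=\|\bmu\|(y_i-\frac12)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining subsections prove the two side results.

\subsection{A hard example for one unit}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
A one-unit score can be written as $\psi(z_i,z_j)$, with $\psi(s,t)=r\LR(as+a't+c)$. All neighborhoods equal $[n]$, so $y_i=F(z_i)$, where $F(s)$ is the mean of $z_j$ under weights proportional to $e^{\psi(s,z_j)}$.

Let $s<s'$ and $D(t)=\psi(s',t)-\psi(s,t)$. Since $\LR$ is convex, $D$ is nondecreasing if $raa'\ge0$ and nonincreasing otherwise. If $Z$ and $Z'$ are independent draws of $z_j$ under the weights at $s$, then
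\[
F(s')-F(s)=\frac{\mathbb E\big[(Z-Z')(e^{D(Z)}-e^{D(Z')})\big]}{2\,\mathbb E\,e^{D(Z)}}\;.
\]
So $F$ too is nondecreasing if $raa'\ge0$ and nonincreasing otherwise.

With probability $1-o(1)$, the event $\calE_1$ holds and no class is empty. Take $i\in C_{-1}$, $j\in C_0$ and $k\in C_1$. Then $z_i<z_j<z_k$, so $\hat x_j$ lies between $\hat x_i$ and $\hat x_k$. It cannot be the only negative one of the three.
\end{proof}

\subsection{A step-function solution for CAT}\label{app:cat}

\begin{proof}[Proof of Proposition~\ref{prop:cat}]
Let $m=(p-q)/(p+2q)$, so that $0<|m|\le1$ for large $n$. Put
\[
v_i=\frac{\tw^\top\bar\bX_i}{m\|\bmu\|}=\frac1{m|N_i^*|}\sum_{j\in N_i^*}z_j
\qquad\text{and}\qquad
T_i=N_i^*\cap C_{|\eps_i|}\;.
\]
Given $\eps_i$, both $|N_i|$ and $|T_i\setminus\{i\}|$ are binomial with mean $\Omega(\log^2n)$. By the Chernoff bound, with probability $1-o(1)$ every $i$ has $|N_i|\ge n(p+2q)/4$ and $|T_i|\ge n\min\{p,q\}/4$.

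We first recover the labels from the $v_i$. Fix $i$, and condition only on $\eps_i$ and on a set $N_i$ of size at least $n(p+2q)/4$. Then $m^2|N_i^*|\ge\Lambda/4$. The labels of the nodes in $N_i$ are independent, lie in $[-1,1]$, and have mean $m\eps_i$. Hence $v_i-\eps_i$ has mean $(1-m)\eps_i/(m|N_i^*|)=O(1/\Lambda)$. By Hoeffding's lemma, it is sub-Gaussian about this mean with variance proxy
\[
\frac{1+\tau^2}{m^2|N_i^*|}\le\frac{4(1+\tau^2)}{\Lambda}=o\left(\frac1{\log n}\right).
\]
A union bound shows that, with probability $1-o(1)$, the nearest integer $\rnd(v_i)$ equals $\eps_i$ for every $i$.

Now let the score be $2\log n$ if $\rnd(v_j)=|\rnd(v_i)|$, and $0$ otherwise. This is a step function like that of \citet{ma2025}. When all labels are recovered, $\gamma_{ij}=\gamma^\circ_{ij}$, where the weights $\gamma^\circ_{ij}$ are proportional to $n^2$ on $T_i$ and to $1$ on $N_i^*\setminus T_i$.

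The weights $\gamma^\circ_{ij}$ depend only on the labels and the graph. Condition on these alone, with every $|T_i|$ as large as above. Each weight is at most $1/|T_i|$, and those outside $T_i$ sum to at most $1/n$. So $\sum_j\gamma^\circ_{ij}z_j$ is Gaussian, with mean within $2/n$ of $|\eps_i|$ and variance at most $\tau^2/|T_i|=o(1/\log n)$. With probability $1-o(1)$, it lies within $1/4$ of $|\eps_i|$ for every $i$. When this happens and all labels are recovered, $y_i<1/2$ exactly for $i\in C_0$.
\end{proof}

\end{document}
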